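\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{criterion}[theorem]{Criterion}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ordo}[1]{\mathcal{O}(#1)}
\DeclareMathOperator{\TOL}{TOL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{On median splits and the complexity of fast multipole methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Splitting boxes at the median gives the fast multipole method a balanced tree, but no control over the shape of the boxes. We determine the cost of this in fixed dimension $D$, when each box is split across its longest side and boxes on different levels may interact. For any $N$ points of spread $\Delta$ the number of interactions is $\Ordo{N\log^D L}$, where $L=\min\{N,2+\log\Delta\}$. For $\Delta\ge N^2$, no balanced tree of axis-parallel splits has a better worst case. For independent samples from a density $f$ under which $(\log\log(4+f))^D$ and $\log^{2D}(2+|x|)$ have finite means, the expected number is $\Ordo{N}$, with an asymptotic constant that does not depend on $f$. The doubly logarithmic growth condition cannot be weakened.
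\end{abstract}

\end{frontmatter}

%*************************************************************************
\section{Motivation}

The subject of this paper is the complexity of fast multipole methods (FMMs) on balanced trees. An FMM \cite{FMM,AFMM} approximates the sums
\begin{align}
  \Phi(x_i)=\sum_{j\ne i}G(x_i,x_j),\qquad x_1,\dots,x_N\in\R^D,
\end{align}
by sorting the points into a tree of boxes and replacing the interaction of two well-separated boxes with one shift of expansions. The work is governed by the number of such pairs of boxes. If boxes are split at their geometric midpoints, then $\Ordo{N}$ pairs suffice for every point set \cite{CK}, but the depth of the tree may be proportional to $N$.

Engblom \cite{Engblom} proposed to split at the median instead, so that the tree is balanced and can be stored statically. His experiments showed nearly linear running times for very different distributions. The accompanying complexity estimate is heuristic, however, and its later versions \cite{GE,HEGH} assume a regular mesh or uniformly distributed points. Essentially the same tree is known as the $k$-d tree \cite{FBF} and as the cardinality balanced cluster tree of hierarchical matrices \cite{GH}. It is also the usual basis of dual-tree algorithms in statistics \cite{GM}.

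The obstacle to an analysis is that the boxes can be arbitrarily thin, so that the usual volume argument fails. The closest earlier result is due to Dickerson, Duncan and Goodrich \cite{DDG}, who proved a polylogarithmic packing bound for $k$-d trees that are cut across the longest side. Combined with the argument of \cite{CK}, such a bound gives $N$ times a power of $\log N$ pairs. Related trees on uniformly distributed points are studied in \cite{DJZ}. Other guarantees come from changing the tree, for instance to a balanced box-decomposition tree \cite{BBD} or a cover tree \cite{RLMG,CLMR}. We know of no earlier linear bound for the median tree over a general class of distributions, and of no sharp worst-case bound.

We prove both, for the variant in which the longest side is split and interactions may cross levels. The results are stated in Section~\ref{sec:assumptions} and the upper bounds are proved in Section~\ref{sec:analysis}. The new idea is to weigh the harmful splits by the number of points they affect. A fixed fraction of the points leaves each such split in a box that has lost one of its long sides, and this can happen only $D$ times. The number of harmful splits met by a point therefore has an exponential tail. Section~\ref{sec:implementation} draws the consequences for the FMM. It also shows that the original scheme of \cite{Engblom}, which alternates directions and stays within one level, does not obey our worst-case bound. The matching lower bounds are constructed in Section~\ref{sec:examples}.

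%*************************************************************************
\section{Well-separated sets and tree assumptions}
\label{sec:assumptions}

Logarithms are to base 2, $|x|$ is the maximum norm, and $B(x,r)$ is the closed ball in that norm. We fix a set $X$ of $N\ge2$ distinct points in $\R^D$. Its \emph{spread} $\Delta$ is the ratio of its largest to its smallest Euclidean distance. We put
\begin{align}
  L=\min\{N,\,2+\log\Delta\},\qquad \psi(t)=(\log\log(4+t))^D .
\end{align}

\begin{criterion}[$\theta$-criterion \cite{Engblom}]
\label{crit:theta}
Let $0<\theta<1$. Two sets are \emph{well-separated} if they lie in Euclidean balls with radii $R\ge R'$ whose centers are a distance $d>0$ apart, where $R+\theta R'\le\theta d$.
\end{criterion}

The distance between the two sets is then at least
\begin{align}
  \label{eq:gap}
  d-R-R'\ge R(1-\theta)/\theta .
\end{align}
We record one consequence for the standard example of exponentially spaced points. Put $b=2+4\sqrt D\,\theta/(1-\theta)$. A set $Y\subset z+[0,\infty)^D$ is \emph{steep} if the numbers $|y-z|$, $y\in Y$, are positive and differ pairwise by a factor of at least $b$.

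\begin{lemma}
\label{lem:steep}
If two nonempty subsets of a steep set are well-separated, then the point of their union that is farthest from $z$ is alone in its subset.
\end{lemma}

\begin{proof}
Let $z=0$ and let the farthest point have norm 1. A second point in the same subset would force $R\ge(1-1/b)/2\ge1/4$. That point would also be within distance $\sqrt D/b<(1-\theta)/(4\theta)$ of the other subset, contrary to \eqref{eq:gap}.
\end{proof}

We turn to the tree, and fix $\beta\in(0,1/3]$.

\begin{assumption}[Balanced splits]
\label{ass:balanced}
Each node $v$ of a binary tree carries a set $P_v\subset X$ and a closed axis-parallel box $B_v\supset P_v$. The root carries $X$ and its bounding box. A leaf carries one point, which is also its box. An internal node has a direction $i$ and a cut $\tau$. Its children $v_-$ and $v_+$ partition $P_v$, and
\[
  B_{v_-}\subset B_v\cap\{x_i\le\tau\},\qquad
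  B_{v_+}\subset B_v\cap\{x_i\ge\tau\},\qquad
  \#P_{v_\pm}\ge\beta\,\#P_v .
\]
\end{assumption}

Splitting at the median gives $\beta=1/3$. The boxes of internal nodes may or may not be shrunk around their points. We write $s(v)$ for the length of the longest side of $B_v$ and $R_v$ for half its diagonal.

\begin{assumption}[Longest side]
\label{ass:longest}
At every internal node $v$, the side of $B_v$ in the direction of the split has length $s(v)$.
\end{assumption}

A \emph{decomposition} is a set of pairs $\{v,w\}$ of nodes, with $P_v$ and $P_w$ well-separated, such that any two points of $X$ lie on opposite sides of some pair. The usual way to produce one is the following \emph{traversal} \cite{CK,Dehnen}. It starts by examining the pair of children of every internal node. Let $\{v,w\}$ be an examined pair with $R_v\ge R_w$. If the balls circumscribed about $B_v$ and $B_w$ satisfy the $\theta$-criterion, the pair is accepted. Otherwise $v$ is \emph{opened against} $w$, and $\{v_-,w\}$ and $\{v_+,w\}$ are examined. Two leaves are always accepted. We denote the number of accepted pairs by $I$. The traversal takes $\Ordo{I}$ steps.

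\begin{theorem}[Arbitrary points]
\label{thm:worst}
Under Assumptions~\ref{ass:balanced} and \ref{ass:longest},
\[
  I\le C\,\theta^{-D}N\log^D L,
\]
where $C$ depends only on $D$ and $\beta$.
\end{theorem}

For polynomial spread this is $\Ordo{N(\log\log N)^D}$. For random points the extra factor disappears. We allow a reference measure $\sigma$ such that, for some $\alpha\in(0,D]$ and $A\ge1$,
\begin{align}
  \label{eq:regular}
  A^{-1}r^\alpha\le\sigma(B(x,r))\le Ar^\alpha,\qquad x\in\supp\sigma,\quad 0<r\le1 .
\end{align}
Lebesgue measure qualifies, and so do length and area on compact smooth curves and surfaces.

\begin{theorem}[Random points]
\label{thm:random}
Let $X$ consist of $N$ independent samples from a probability measure $\mu=f\sigma$, where $\sigma$ satisfies \eqref{eq:regular} and
\begin{align}
  \label{eq:moments}
  \int\psi(f)\,d\mu<\infty,\qquad \int\log^{2D}(2+|x|)\,d\mu<\infty .
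\end{align}
Under Assumptions~\ref{ass:balanced} and \ref{ass:longest},
\[
  \limsup_{N\to\infty}\ \E I/N\le C\,\theta^{-D},
\]
where $C$ depends on $D$, $\beta$, $\alpha$ and $A$, but not on $f$.
\end{theorem}

The density need not be continuous, bounded, or bounded away from zero. The next theorem shows that the exponent $D$ is the right one in both results. It holds whichever directions are chosen and however the pairs are selected.

\begin{theorem}[Sharpness]
\label{thm:lower}
Fix $D$, $\beta$ and $\theta$, and consider all trees satisfying Assumption~\ref{ass:balanced}.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for all large $N$ and all $\Delta\ge N^2$, some set of $N$ points with spread at most $\Delta$ requires at least $cN\log^DL$ pairs in every decomposition on every such tree.
\item[(b)] Let $\varphi\ge0$ be nondecreasing with $\varphi(t)=o(\psi(t))$ as $t\to\infty$. There is a probability measure $\mu=f\,dx$ with compact support and $\int\varphi(f)\,d\mu<\infty$ for which the smallest number $I_{\min}$ of pairs in any decomposition on any such tree satisfies $\limsup_{N}\E I_{\min}/N=\infty$.
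\end{enumerate}
\end{theorem}

%*************************************************************************
\section{Analysis}
\label{sec:analysis}

Assumptions~\ref{ass:balanced} and \ref{ass:longest} are in force throughout this section. A \emph{cube} means a half-open dyadic cube. Until Section~\ref{subsec:random}, constants depend only on $D$ and $\beta$.

\subsection{Fragments}

For $r>0$, an \emph{$r$-fragment} is a maximal node $w$ with $s(w)\le r$. The $r$-fragments partition $X$. For a cube $Q$ of side $r$, let $F(Q)$ be the number of $r$-fragments that have a point in $Q$. A midpoint tree would have $F(Q)=\Ordo{1}$, and we need a substitute for this fact.

Call a node $v$ \emph{$r$-peeling} if $s(v)>r$ and the box of one of its children has side at most $r$ in the direction of the split. For $x\in P_u$, let $k_r(x;u)$ be the number of $r$-peeling nodes on the path from $u$ to $x$, including $u$. We write $k_r(x)$ when $u$ is the root. The first lemma is a version of the packing bound of \cite{DDG} in which the depth of the tree is replaced by $k_r$.

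\begin{lemma}
\label{lem:packing}
If $Q$ has side $r$ and $k_r(x)\le k$ for all $x\in X\cap Q$, then $F(Q)\le2^D(k+1)^D$.
\end{lemma}

\begin{proof}
Let $J_1\times\dots\times J_D$ be the closure of $Q$. The $i$th side of a box may protrude from $J_i$ at neither end, at one end, or at both. Let $a=a(v)$ be the number of directions in which $B_v$ protrudes at both ends, and $e=e(v)$ the number in which it protrudes at all. Neither increases from parent to child.

Let $v$ be an $r$-fragment or an ancestor of one, with $k_r(x;v)\le k$ on $P_v\cap Q$. We claim that at most $2^a(k+1)^e$ of the $r$-fragments in the subtree of $v$ have a point in $Q$. This is clear for a fragment, and we proceed upwards by induction. If at most one child of $v$ has a point in $Q$, the bound is inherited.

Suppose that both children have one. Then the cut lies in $J_i$, where $i$ is the direction of the split. In this direction $v_-$ does not protrude at the upper end, and $v_+$ does not protrude at the lower end. Moreover $v$ does protrude, because its $i$th side has length $s(v)>r$.

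If $v$ protrudes at both ends, then $a$ drops for both children, and the count is at most $2\cdot2^{a-1}(k+1)^e$. If it protrudes at one end, then the $i$th side of one child lies inside $J_i$. In that case $e$ drops for this child and $v$ is $r$-peeling. So $k\ge1$, and the count is at most $2^a(k^{e-1}+k^e)\le2^a(k+1)^e$.
\end{proof}

A single point can meet on the order of $\log N$ peeling nodes, but most points meet few. Put $\gamma=(1-\beta/2)^{-1}>1$.

\begin{lemma}
\label{lem:tail}
For every node $u$ and every $r>0$,
\[
  \sum_{x\in P_u}\gamma^{k_r(x;u)}\le2^D\,\#P_u .
\]
\end{lemma}

\begin{proof}
Let $m$ be the number of sides of $B_u$ that are longer than $r$. We show by induction that the mean of $\gamma^{k_r(x;u)}$ over $P_u$ is at most $2^m$. This holds at a leaf, and it is inherited from the children if $u$ is not $r$-peeling. If $u$ is $r$-peeling, then one child has at most $m-1$ long sides, and it holds at least the fraction $\beta$ of the points. The mean is therefore at most $\gamma\,(\beta2^{m-1}+(1-\beta)2^m)=2^m$.
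\end{proof}

For non-uniform densities we must let the scale vary from place to place. A family $\mathcal L$ of cubes is a \emph{layer} if there is $\eta>0$ such that all its cubes have side at most $\eta$, and every box with sides at most $\eta$ meets cubes of $\mathcal L$ of at most $4^D$ different sizes. Any family of cubes of one size is a layer.

\begin{lemma}
\label{lem:layer}
There are constants $C_1$ and $C$ such that, with $T(t)=(C_1\log t)^D$, every layer $\mathcal L$ and every $t\ge2$ satisfy
\begin{align}
  \label{eq:layer}
  \sum_{Q\in\mathcal L,\ F(Q)>T(t)}F(Q)^2\le CN/t^2 .
\end{align}
\end{lemma}

\begin{proof}
Discard the cubes that miss $X$. For $Q\in\mathcal L$ of side $r$, let $k(Q)$ be the maximum of $k_r$ on $X\cap Q$.

Consider an $\eta$-fragment $u$. The function $k_\eta$ is constant on $P_u$, and we call its value $k_u$. If $r\le\eta$, then an $r$-peeling proper ancestor of $u$ is also $\eta$-peeling. Hence $k_r(x)\le k_u+k_r(x;u)$ for $x\in P_u$. At most $4^D$ sizes $r$ occur among the cubes meeting $B_u$, and cubes of equal size are disjoint. Applying Lemma~\ref{lem:tail} first at $u$ and then at the root gives
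\[
  \sum_{Q\in\mathcal L}\gamma^{k(Q)}
  \le\sum_u4^D\gamma^{k_u}\,2^D\,\#P_u
  =8^D\sum_{x\in X}\gamma^{k_\eta(x)}\le16^DN .
\]
By Lemma~\ref{lem:packing}, $F(Q)^2\le C\gamma^{k(Q)/2}$. By the same lemma, $F(Q)>T(t)$ implies $k(Q)+1>\frac12C_1\log t$. With $C_1=8/\log\gamma$ this gives $\gamma^{(k(Q)+1)/2}>t^2$. Each term of \eqref{eq:layer} is thus at most $C\gamma^{k(Q)}/t^2$.
\end{proof}

In particular, any $m$ cubes of a layer satisfy
\begin{align}
  \label{eq:mcubes}
  \sum_QF(Q)\le m\,T(t)+CN/t^2,\qquad t\ge2 .
\end{align}

\subsection{Counting the interactions}

To each internal node $v$ we attach a scale, a point and a cube. The scale $r(v)$ is the power of two with
\[
  r(v)<2R_v/\sqrt D\le2r(v),
\]
so that $s(v)>r(v)$. The point $x(v)$ is the first leaf below $v_+$, reached by always descending to the lower child. The map $v\mapsto x(v)$ is injective. Finally, $Q(v)$ is the cube of side $r(v)$ that contains $x(v)$.

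The $r(v)$-fragment containing $x(v)$ lies in the subtree of $v_+$, so $x(v)$ is its first leaf too. Different nodes of the same scale therefore give different fragments, and
\begin{align}
  \label{eq:nF}
  \#\{v:Q(v)=Q\}\le F(Q).
\end{align}

Put $\Lambda=4\sqrt D/\theta$. Two cubes are \emph{neighbors}, written $Q\sim Q'$, if they have the same side $r$ and their distance in the maximum norm is at most $\Lambda r$. A cube has at most $C\theta^{-D}$ neighbors, itself included.

\begin{proposition}
\label{prop:labels}
Give each internal node $v$ a positive integer label $\iota(v)$. Suppose that for each $j$ the cubes $Q(v)$ with $\iota(v)=j$, together with their neighbors, form a layer $\mathcal L_j$. Then
\[
  I\le C\theta^{-D}\sum_v\log^D(1+\iota(v)).
\]
\end{proposition}

\begin{proof}
Each opening replaces one pair by two, so $I$ equals $N-1$ plus the number of openings. As in \cite{CK}, the parent of either node of an examined pair has at least the radius of the other node. This holds for a pair of siblings, and it is preserved because the node of larger radius is the one opened.

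Fix $v$, put $r=r(v)$, and consider the nodes $w$ against which $v$ is opened. Their point sets are disjoint. Indeed, the examined pairs that separate two given points form a single chain, in which $v$ is opened at most once. The parent of each $w$ has radius at least $R_v$, so its longest side exceeds $r$. Hence each $P_w$ is a union of $r$-fragments. Since the criterion fails, the centers of $B_v$ and $B_w$ are less than $2R_v/\theta$ apart, and all of $P_w$ lies within $4R_v/\theta\le\Lambda r$ of $x(v)$. It follows that $v$ is opened at most $\sum_{Q'\sim Q(v)}F(Q')$ times.

Let $n_j(Q)$ be the number of nodes with $Q(v)=Q$ and label $j$, and put $T_j=T(1+j)$. By \eqref{eq:nF},
\[
  n_j(Q)F(Q')\le n_j(Q)T_j+F(Q)^2\mathbf 1_{F(Q)>T_j}+F(Q')^2\mathbf 1_{F(Q')>T_j}.
\]
To see this, note that the first term suffices if $F(Q')\le T_j$, and that otherwise the left side is at most $\max\{F(Q),F(Q')\}^2$. Sum over $Q\sim Q'$ with $n_j(Q)>0$, and apply Lemma~\ref{lem:layer} to $\mathcal L_j$. The nodes with label $j$ are then seen to be opened at most
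\[
  C\theta^{-D}\Big(T_j\,\#\{v:\iota(v)=j\}+N/(1+j)^2\Big)
\]
times. Summing over $j$ proves the claim, since $\sum_v\log^D(1+\iota(v))\ge N-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The diagonal of an internal box lies between the smallest distance in $X$ and $\sqrt D$ times the largest. So $r(v)$ takes at most $\min\{N,2+\log(\sqrt D\Delta)\}\le CL$ values. Number these values consecutively, label each node by the number of its scale, and apply Proposition~\ref{prop:labels}.
\end{proof}

\subsection{Random points}
\label{subsec:random}

We now prove Theorem~\ref{thm:random}. Constants may also depend on $\alpha$ and $A$, and we write $C_\mu$ when they depend on $\mu$. We use a standard consequence of \eqref{eq:regular}: a cube of side $\eta\le1$ contains at most $C(\eta/r)^\alpha$ cubes of side $r\le\eta$ that meet $\supp\sigma$.

Fix a power of two $\eta\le1$. The letter $M$ denotes cubes of side $\eta$ with $\mu(M)>0$, and $3M$ is the union of $M$ and the adjacent cubes. Thus $\sum_M\mu(3M)\le3^D$. Define a coarse density $f_\eta$, constant on each $M$, and a power of two $\rho(M)$ by
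\[
  f_\eta(M)=\mu(3M)/\eta^\alpha,\qquad
  \rho(M)\le(Nf_\eta(M))^{-1/\alpha}<2\rho(M).
\]
One may think of $\rho(M)$ as the expected spacing of the points in $M$.

Let $\eta'$ be the largest power of two with $(\Lambda+2)\eta'\le\eta$. A node is \emph{coarse} if $r(v)>\eta'$ and \emph{fine} otherwise. A fine node with $Q(v)\subset M$ has the \emph{deviation} $\delta(v)=\log(r(v)/\rho(M))$, an integer.

We give the fine nodes odd labels, one for each deviation, with $\iota(v)\le4|\delta(v)|+1$. The neighbors of $Q(v)$ lie in $3M$, and a box with sides at most $\eta$ meets at most $4^D$ of the sets $3M$. Each odd label therefore defines a layer. The coarse nodes receive even labels at most $2N$, one for each scale. Proposition~\ref{prop:labels} applies, and we estimate its sum in three parts.

\emph{Coarse nodes.} There are fewer of these than there are $\eta'$-fragments. Let $m$ be the number of cubes of side $\eta'$ that meet $X$. By \eqref{eq:mcubes} with $t=N$, the coarse nodes contribute at most $Cm\log^{2D}N$. With $W=N^{1/(2D)}$,
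\[
  \E m\le(2W/\eta'+2)^D+N\mu\{|x|>W\}=o(N/\log^{2D}N)
\]
by the second condition in \eqref{eq:moments}. The expected contribution is $o(N)$.

\emph{Deviation $i\ge0$.} Almost surely $X\subset\supp\sigma$. The number of distinct cubes $Q(v)$ with $\delta(v)=i$ is then at most
\[
  \sum_MC\Big(\frac{\eta}{2^i\rho(M)}\Big)^\alpha
  \le C2^{-i\alpha}N\sum_M\mu(3M)\le C2^{-i\alpha}N .
\]
By \eqref{eq:nF} and \eqref{eq:mcubes} with $t=2^{i+1}$, at most $CN(2^{-i\alpha}(i+1)^D+4^{-i})$ nodes have deviation $i$. Weighting by $\log^D(2+4i)$ and summing over $i\ge0$ gives at most $CN$.

\emph{Negative deviation.} Let $i\ge1$, $\delta(v)\le-i$ and $x(v)\in M$. Then another point of $X$ lies within $2R_v\le r_M$ of $x(v)$, where
\[
  r_M=\min\{\eta,\ 2\sqrt D\,2^{-i}\rho(M)\}.
\]
For any $t>0$, the probability that a given sample has so close a companion is at most
\[
  \mu\{f>tf_\eta\}+\sum_Mtf_\eta(M)\int_MN\mu(B(x,r_M))\,d\sigma(x).
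\]
By Fubini's theorem and \eqref{eq:regular}, the integral is at most $NAr_M^\alpha\,\mu(3M)$. Also $Nf_\eta(M)r_M^\alpha\le C2^{-i\alpha}$. Take $t=2^{i\alpha/2}$ and recall that $v\mapsto x(v)$ is injective. We obtain
\[
  \E\,\#\{v:\delta(v)\le-i\}\le N\mu\{f/f_\eta>2^{i\alpha/2}\}+CN2^{-i\alpha/2}.
\]
Multiply by the increments of $\log^D(2+4i)$ and sum over $i$. Since $\psi\ge1$, the expected contribution of these nodes is at most $CN\int\psi(f/f_\eta)\,d\mu$.

The three parts together show that, for every $\eta$,
\begin{align}
  \label{eq:eta}
  \limsup_{N\to\infty}\ \E I/N\le C\theta^{-D}\int\psi(f/f_\eta)\,d\mu .
\end{align}
It remains to let $\eta\to0$. For $x\in M\cap\supp\sigma$ we have $B(x,\eta)\subset3M$, and so
\[
  f_\eta(x)\ge A^{-1}\mu(B(x,\eta))/\sigma(B(x,\eta)).
\]
By Lebesgue's differentiation theorem, $\limsup_{\eta\to0}f/f_\eta\le A$ holds $\mu$-almost everywhere.

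Next, $\psi(f/f_\eta)\le C\psi(f)+C\psi(1/f_\eta)$, and the first term is integrable. For the second, let $t\ge2$ and $W=t^{1/(2D)}$. At most $CW^D\eta^{-\alpha}$ cubes $M$ meet $B(0,W)$, and each one with $f_\eta(M)<1/t$ has $\mu(M)<\eta^\alpha/t$. Hence
\[
  \mu\{1/f_\eta>t\}\le\mu\{|x|>W\}+CW^D/t\le C_\mu/\log^{2D}t
\]
uniformly in $\eta$. Thus $\psi(1/f_\eta)$ is bounded in $L^2(\mu)$, and the functions $\psi(f/f_\eta)$ are uniformly integrable. The upper limit of the integral in \eqref{eq:eta} is consequently at most $\psi(A)$. This proves Theorem~\ref{thm:random}. \qed

%*************************************************************************
\section{Implementation}
\label{sec:implementation}

The tree is built in $\Ordo{N\log N}$ time by repeated selection. An evaluation then needs $\Ordo{N}$ shifts between parents and children, and two far-to-local shifts per accepted pair. The error analysis of \cite{Engblom} treats one well-separated pair at a time, so it does not depend on the levels of the two boxes.

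In two dimensions, with $p$ complex coefficients per expansion, an evaluation costs $\Ordo{p^2(N+I)}$. Take $p\sim\log\TOL/\log\theta$ for the tolerance $\TOL$, as in \cite{Engblom}. For densities satisfying \eqref{eq:moments}, Theorem~\ref{thm:random} bounds the expected cost by
\[
  \Ordo{\theta^{-2}\log^{-2}\theta\cdot N\log^2\TOL},\qquad N\to\infty .
\]
This is the estimate put forward in \cite{Engblom}, and its constant is the same for all these densities. They include every test distribution used there.

Our variant differs from the original in two respects. First, the direction of a split follows the shape of the box, as it already does in \cite{GE}. Second, the interaction lists may refer to other levels. Neither change affects the balanced storage of the tree, and Theorem~\ref{thm:worst} fails without either of them.

\begin{proposition}
\label{prop:variants}
Let $N$ be a power of two and let every split divide the points into equal halves. Constants depend on $D$ and $\theta$.
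\begin{enumerate}
\item[(a)] Suppose that $D\ge2$ and that the directions alternate cyclically. If $N=n^D$ with $n$ a power of two, there is a set of spread $\Ordo{N}$ on which every decomposition has at least $cN^{2-1/D}$ pairs.
\item[(b)] Suppose that only nodes on the same level may be paired. For large $N$ and $\Delta\ge N^2$, there is a set of spread at most $\Delta$ that requires at least $cNL$ pairs, whatever the directions. Under Assumption~\ref{ass:longest}, $CNL\log^DN$ pairs always suffice.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take the points $(i_1,\epsilon i_2,\dots,\epsilon i_D)$ with integers $0\le i_j<n$, where $\epsilon n=\min\{1,(1-\theta)/(2\theta\sqrt D)\}$. The nodes are products of index intervals whose lengths differ by at most a factor 2. A node with only one value of $i_1$ therefore has at most $2^{D-1}$ points. By \eqref{eq:gap}, a pair that separates two points with the same $i_1$ has $R<1/2$, so both its nodes are of this kind. Hence at least $4^{1-D}n\binom{n^{D-1}}{2}$ pairs are needed.

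(b) Let $K$ be the largest power of two not exceeding $\min\{N,\log\Delta/(4\log b)\}$, and let $W=2+2\theta/(1-\theta)$. On one axis, place the $N/K$ steep groups $\{gW+b^{-j}:1\le j\le K\}$, where $0\le g<N/K$. The spread is at most $WNb^K\le\Delta$. By \eqref{eq:gap}, a pair that separates two points of a group lies inside that group. One of its nodes is a leaf by Lemma~\ref{lem:steep}, and then so is the other. This requires $N(K-1)/2$ pairs.

For the upper bound, which is essentially a consequence of \cite{DDG}, open both nodes of every rejected pair. Consider a rejected pair $\{v,w\}$ on one level, with $R_v\ge R_w$. As before, $x(v)$ is within $\Lambda r(v)$ of every point of $P_w$. Given $w$ and $r(v)$, this leaves $C$ choices of $Q(v)$. Each corresponds to at most $C\log^DN$ nodes $v$, by \eqref{eq:nF} and Lemma~\ref{lem:packing}. There are fewer than $2N$ nodes $w$ and at most $CL$ scales.
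\end{proof}

%*************************************************************************
\section{Extremal examples}
\label{sec:examples}

In this section we prove Theorem~\ref{thm:lower}. Only Assumption~\ref{ass:balanced} is made, and constants depend on $D$, $\beta$ and $\theta$. The examples are uniform in logarithmic coordinates.

The \emph{height} of $a\in[0,1]^D$ is $h(a)=\max_ia_i$. A set $U$ of $K$ points in $(0,1)^D$ is \emph{even} if no two points share a coordinate, their heights differ pairwise by at least $K^{-3}$, and every axis-parallel box $V\subset[0,1]^D$ satisfies
\begin{align}
  \label{eq:even}
  \big|\#(U\cap V)/K-\vol V\big|\le K^{-1/3}.
\end{align}
A uniform random sample is even with probability tending to 1. For \eqref{eq:even} this is the Vapnik--Chervonenkis inequality \cite{VC}. For the heights it is a union bound, since $h$ has density at most $D$. Define
\[
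  E_\lambda(a)=\big(b^{\lambda(a_1-1)},\dots,b^{\lambda(a_D-1)}\big).
\]
If $U$ is even and $\lambda\ge K^3$, then $E_\lambda(U)$ is steep, and its points are ordered in norm as their preimages are in height.

\begin{lemma}
\label{lem:group}
Let $U$ be even with $K$ sufficiently large, and let $Y=z+\omega E_\lambda(U)$ with $\omega>0$ and $\lambda\ge K^3$. Let $X\supset Y$ be a finite set in which no two points share a coordinate. Suppose that each point of $X\setminus Y$ lies either below $z$ in all coordinates, or above $z+\omega(1,\dots,1)$ in all coordinates. Then every decomposition has at least $cK\log^DK$ pairs $\{v,w\}$ with $P_v\cup P_w\subset Y$.
\end{lemma}

\begin{proof}
We may place each cut strictly between the points of the two children. The cuts then assign to each node $v$ a cell of $\R^D$ whose intersection with $X$ is $P_v$. Let $V_v\subset[0,1]^D$ be the preimage of this cell under $a\mapsto z+\omega E_\lambda(a)$. It is a box. We identify $Y$ with $U$.

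\emph{Step 1: a node on the diagonal.} Put $\nu=4^{-D}/2$ and consider the maximal nodes with at most $\nu K$ points. Each has more than $\beta\nu K$ points, and their cells have disjoint interiors. Call such a node \emph{mixed} if it has points both in and outside $Y$. The cell of a mixed node has $z$ or $z+\omega(1,\dots,1)$ in its interior, so at most two nodes are mixed. At most $m=2+1/(\beta\nu)$ of the nodes therefore meet $Y$.

The endpoints of the sides of their boxes $V_v$ divide $(0,1)$ into at most $2Dm+1$ open intervals $J$. Each $J^D$ is either contained in or disjoint from each of the boxes. A mixed box has volume at most $2\nu$ by \eqref{eq:even}, so its sides have a common part of length at most $1/4$. Hence there is an interval $J$ of length at least $\epsilon_0=1/(4Dm+2)$ such that $J^D$ lies in no mixed box. By \eqref{eq:even}, $J^D$ contains a point of $U$. It follows that $J^D\subset V_u$ for a node $u$ with $P_u\subset Y$ and $\#P_u>\beta\nu K$.

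From now on we consider only descendants of $u$, and measure depth from $u$. Put
\[
  H=\Big\lfloor\frac{\log K}{20D\log(1/\beta)}\Big\rfloor,\qquad \xi=K^{-1/(10D)} .
\]
Then $2^H\le\beta^{-H}\le K^{1/(20D)}$. A node of depth at most $H$ has at least $cK^{1-1/(20D)}$ points, so \eqref{eq:even} gives $\vol V_v=(1+o(1))\#P_v/K$. Down to depth $H$, every split therefore multiplies the side being cut by at most $1-\beta/2$, for either child.

\emph{Step 2: main paths.} Let $t\in J$ be farther than $\xi$ from all endpoints of sides of boxes of depth at most $H$. Call a node \emph{alive} if all lower endpoints of its box are less than $t$. Let $S(v)$ be the set of directions in which the upper endpoint exceeds $t$. The node $u$ is alive, with $\#S(u)=D$.

Consider an alive node $v$ of depth at most $H$. The part of $V_v$ below height $t$ has volume at least $\xi^D\vol V_v>K^{-1/3}$. So by \eqref{eq:even}, $v$ has a point of height less than $t$. In the same way it has a point of height greater than $t$ if $S(v)\ne\emptyset$.

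From an alive node $v$ with $S=S(v)\ne\emptyset$ we follow a \emph{main path}, along which the nodes stay alive and $S$ stays the same. When the current box is cut at $a_i=\tau$, there are three cases.
\begin{enumerate}
\item[(i)] If $i\notin S$, move to the lower child and \emph{shed} the upper one.
\item[(ii)] If $i\in S$ and $\tau<t$, move to the upper child and shed the lower one.
\item[(iii)] If $i\in S$ and $\tau>t$, move to the lower child and shed nothing.
\end{enumerate}
Every shed node is alive and retains at least $\#S-1$ of the directions in $S$.

\emph{Step 3: most paths shed many nodes.} Define $\kappa>0$ by $2^{-\kappa}=(1-\beta/2)^{1/(2D)}$. Choose $\epsilon\in(0,1/2]$ so small that $\sum_{j\le\epsilon n}\binom nj\le2^{\kappa n/2}$ for all $n$.

Suppose that the first $n$ steps of the main path from $v$ stay within depth $H$ and shed fewer than $\epsilon n$ nodes. Then at least $n/2$ steps are of type (iii), and at least $n/(2D)$ of these cut the same direction of $S$. So $t$ lies in a side of length at most $2^{-\kappa n}$ of the last box. Also, fewer than $\epsilon n$ steps go to an upper child. The last node is therefore one of at most $2^{\kappa n/2}$ nodes, which are determined by $v$ and $n$ alone. Given $v$ and $n$, all such $t$ are thus covered by sides of total length at most $D2^{-\kappa n/2}$.

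Fix an integer $q\ge\max\{2,8/\kappa\}$, and put
\[
  n_1=\lfloor H/(2q^{D-1})\rfloor,\qquad n_j=q^{j-1}n_1,\qquad d_j=n_1+\dots+n_j,\qquad d_0=0 .
\]
Then $n_1\ge c\log K$, $d_D\le H$ and $d_{j-1}\le\kappa n_j/4$. For each $j\le D$ and each $v$ of depth at most $d_{j-1}$, take the covering sides just described with $n=n_j$. Let $Z$ be the union of all these sides and of the $\xi$-neighborhoods of the endpoints in Step 2. Then $Z$ is a union of $\Ordo{2^H}$ intervals, of total length at most
\[
  C\xi2^H+\sum_{j=1}^D2^{d_{j-1}+1}D2^{-\kappa n_j/2}=o(1).
\]

Let $t\in J\setminus Z$, and let $u$ form generation 0. Generation $j$ consists of the nodes shed in the first $n_j$ steps of the main paths from generation $j-1$. By induction these nodes are disjoint and alive, have depth at most $d_j$, and satisfy $\#S\ge D-j$. Since $t\notin Z$, each of the paths sheds at least $\epsilon n_j$ nodes. Generation $D$ therefore has at least $(\epsilon n_1)^D\ge c\log^DK$ members.

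Each member has a point of height less than $t$, while its parent has a point of height greater than $t$. A node lying entirely below height $t$ thus meets at most one member. Consequently, at least $c\log^DK$ such nodes are needed to cover the points of $P_u$ below height $t$.

\emph{Step 4: counting pairs.} Let $y\in U\cap J^D$ have height $t\notin Z$. Every $x\in P_u$ of smaller height is separated from $y$ by a pair of the decomposition. The two nodes of this pair are disjoint and both meet $P_u$, so both are descendants of $u$. By Lemma~\ref{lem:steep}, one of them is the leaf $y$ and the other lies entirely below height $t$. By Step 3 there are at least $c\log^DK$ pairs of this form, and different points $y$ give different pairs.

Finally, the part of the upper half of $J$ outside $Z$ consists of $\Ordo{K^{1/20}}$ intervals, of total length at least $\epsilon_0/4$. For one such interval, of length $\ell$, the points of $J^D$ with height in it form a difference of two boxes, of volume at least $(\epsilon_0/2)^{D-1}\ell$. By \eqref{eq:even}, the number of eligible points $y$ is at least $K(c-\Ordo{K^{1/20-1/3}})\ge cK/2$.
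\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $K=\min\{N,\lfloor(\log\Delta/(4\log b))^{1/3}\rfloor\}$. For large $N$ we have $\log K\ge c\log L$, and an even set $U$ of $K$ points exists. Take the groups $2g(1,\dots,1)+E_{K^3}(U)$ for $0\le g<\lfloor N/K\rfloor$. Put the remaining points singly at the next positions $2g(1,\dots,1)$. The spread is at most $2\sqrt D\,Nb^{K^3}\le\Delta$. The groups contain at least $N/2$ points, and Lemma~\ref{lem:group} applies to each of them.

(b) For $n\ge1$ let $K_n\ge n$ be an integer to be chosen. Let $\mu_n$ be the law of
\[
  4^{-n}\big((2,\dots,2)+E_{8K_n^3}(a)\big),
\]
where $a$ is uniform in $(0,1)^D$. Its density is at most $(4^nb^{8K_n^3})^D\le2^{CK_n^3}$. Since $\psi(2^{CK^3})=\Ordo{\log^DK}$, we can take $K_n$ so large that
\[
  \varphi\big(2^{CK_n^3}\big)\le4^{-n}\log^DK_n,\qquad
  p_n:=2^n/\log^DK_n\le2^{-n-1}.
\]
Let $\mu$ be $\sum_np_n\mu_n$ plus the remaining mass spread uniformly on $[2,3]^D$. The pieces lie in disjoint boxes along the diagonal, so $\int\varphi(f)\,d\mu\le\varphi(1)+\sum_n2^{-n}<\infty$.

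Now take $N=\lceil K_n/p_n\rceil$. With probability tending to 1, between $K_n/2$ and $2K_n$ of the samples come from $\mu_n$, and their preimages form an even set. Lemma~\ref{lem:group} then gives $I_{\min}\ge cK_n\log^DK_n\ge c\,2^{n-1}N$.
\end{proof}

%*************************************************************************
\section{Conclusions}

Suppose that boxes are split at or near the median across their longest side, and that interactions may cross levels. In fixed dimension the FMM then needs $\Ordo{\theta^{-D}N\log^DL}$ interactions for any point set. For fixed $\theta$ and $\Delta\ge N^2$, this order is the best possible for balanced axis-parallel trees. For independent samples satisfying \eqref{eq:moments} the expected number of interactions is linear in $N$, with an asymptotic constant independent of the density.

Alternating the directions can cost a power of $N$, and staying within one level can cost a factor $L$. We have not determined for which densities the same-level scheme is linear on average, and we have not tried to optimize the constants.

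\end{document}
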